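# When Delay Helps: A Sharp Consensusability Bound for Single-Input Multi-agent Systems with Packet Dropout Under Predictor-like Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether input delay can improve mean-square consensusability under the constant-gain predictor-like protocol. The agents are single-input, exponentially unstable and have no eigenvalue inside the unit circle. They share one i.i.d. dropout process and communicate over a connected undirected graph. It is shown that a delay of $d$ steps multiplies the critical value of the dropout odds $p/(1-p)$ by at most $1/\sin^2\frac{\pi}{4d+2}$, and that this factor is best possible for every $d$. Suitable second-order agents on graphs of small eigenratio have critical dropout rate $O(1/d)$ without delay and $1-O(1/d)$ with delay $d$. In addition, the critical rate depends on the graph only through its eigenratio. When all eigenvalues of the agent lie strictly outside the unit circle, the leading term of the critical rate near the deterministic consensusability limit is found exactly.

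## I. Introduction

The consensusability problem asks when a given class of distributed protocols contains one that brings a group of agents to agreement. For linear agents with perfect communication, it was settled in [1] in continuous time and in [2] for single-input agents in discrete time. If the system matrix $A$ has no eigenvalue inside the unit circle, the condition of [2] is $\eta M<1$. Here $M=|\det A|$, and $\eta=(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)$ measures the spread of the nonzero Laplacian eigenvalues.

Packet dropout makes this condition more restrictive. For identical i.i.d. dropouts of rate $p$, a sufficient condition was derived in [3], and [4] proved it necessary for single-input agents. It reads
$$\eta^2M^2+\frac{p}{1-p}(M^2-1)<1. \tag{1}$$
Building on the single-plant theory of [5], Xu, Zhang and Xie [6] treated input delay and dropout together through a predictor-like protocol. They obtained a Riccati-type sufficient condition, the necessary condition $\eta M<1$, and an exact condition for scalar agents. Sufficient conditions were later given for directed graphs with communication delay [7] and for nonidentical fading [8]. The exact scalar condition of [6] tightens as the delay grows, which suggests that delay can only hurt.

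In other settings, delay is known to be useful at times. It can synchronize chaotic maps [9], facilitate flocking [10] and accelerate averaging [11]. In those works the delay is uncompensated and changes the nominal closed loop. That mechanism is absent under a predictor, since the nominal closed-loop poles do not depend on the delay. Whether a compensated delay can still help does not seem to have been asked.

This paper shows that it can, and determines by how much. For single-input agents satisfying Assumption 1 below, consensusability with delay $d$ requires
$$\eta^2M^2+\sin^2\!\Big(\frac{\pi}{4d+2}\Big)\,\frac{p}{1-p}(M^2-1)<1. \tag{2}$$
This sharpens the necessary condition of [6] and reduces to (1) when $d=0$. The constant in (2) cannot be increased for any $d$. Thus one step of delay can nearly quadruple the tolerable odds $p/(1-p)$, and $d$ steps can multiply them by about $16d^2/\pi^2$ for large $d$. The set of delays permitting consensus can also have arbitrarily many gaps. No design certified by one Lyapunov matrix for all Laplacian modes, such as the Riccati design of [6], can go beyond (1).

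Section II fixes the graph notation, and Section III states the problem and reduces it to a bound on a noise gain. Section IV collects properties of this gain. The main results appear in Section V, followed by conclusions in Section VI. Two longer proofs are placed in the Appendix.

*Notation.* A prime denotes transposition, and inequalities between symmetric matrices are in the semidefinite order. Polynomials have real coefficients. A polynomial is *Schur* if all its roots lie in the open unit disk. For $q$ of degree at most $n$, put $q^*(z)=z^nq(1/z)$. Finally, $\|h\|_2^2=\frac1{2\pi}\int_0^{2\pi}|h(e^{i\theta})|^2d\theta$.

## II. Algebraic Graph Theory

The agents are the vertices $1,\dots,N$, $N\ge2$, of an undirected graph with weights $w_{ij}=w_{ji}\ge0$. The Laplacian $L_G$ has off-diagonal entries $-w_{ij}$ and zero row sums. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$, and $\lambda_2>0$ exactly when the graph is connected. The number $\lambda_2/\lambda_N$ is called the eigenratio, and
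$$\eta=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.$$

## III. Problem Formulation

As in [6], the agents obey
$$x_i(k+1)=Ax_i(k)+\gamma(k)Bu_i(k-d),\qquad i=1,\dots,N, \tag{3}$$
where $x_i\in R^n$ and $d\ge0$ is the input delay. The variables $\gamma(k)\in\{0,1\}$ are i.i.d. with $P(\gamma(k)=0)=p\in(0,1)$. Write
$$\mu=1-p,\qquad \kappa=\frac p{1-p}.$$
Each agent forms the predictor
$$\hat x_i(k+d|k)=A^dx_i(k)+\mu\sum_{j=1}^dA^{j-1}Bu_i(k-j)$$
and applies, for $k\ge0$, the protocol
$$u_i(k)=K\sum_jw_{ij}\big[\hat x_j(k+d|k)-\hat x_i(k+d|k)\big]. \tag{4}$$

**Assumption 1.** The input is scalar and $(A,B)$ is controllable. No eigenvalue of $A$ lies inside the unit circle, and $M=|\det A|>1$.

**Assumption 2.** The graph is connected.

Both assumptions are in force throughout.

**Definition 1.** A gain $K$ achieves mean-square consensus if $E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all initial values $x_i(0),u_i(-1),\dots,u_i(-d)$. System (3) is mean-square consensusable under (4) if such a gain exists. The gain may depend on $p$ and $d$.

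Let
$$a(z)=\det(zI-A),\qquad b(z)=\mu K\,\mathrm{adj}(zI-A)B,$$
and let $\varsigma$ be the sign of $a(0)$, so that $a(0)=\varsigma M$. By controllability, $b$ ranges over all polynomials of degree less than $n$ as $K$ varies.

For a polynomial $q$ of degree $n$, divide $z^dq$ by $a$:
$$z^dq=fa+r,\qquad \deg r<n. \tag{5}$$
Define the *noise gain* by $g_d(q)=\|r/q\|_2^2$ if $q$ is Schur, and $g_d(q)=\infty$ otherwise. It is unchanged when $q$ is multiplied by a nonzero constant. The following is a polynomial form of the reduction in [6].

**Theorem 1.** The gain $K$ achieves mean-square consensus if and only if $\kappa\,g_d(a+\lambda_ib)<1$ for $i=2,\dots,N$.

*Proof.* Project the states, inputs and predictors onto a Laplacian eigenvector with eigenvalue $\lambda>0$, and call the results $x,u,y$. Consensus means that $E\|x(k)\|^2\to0$ in every such mode.

This is equivalent to $E\|y(k)\|^2\to0$. Indeed, either limit forces $Eu(k)^2\to0$, because $u=-\lambda Ky$ and
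$$E\|x(k+1)-Ax(k)\|^2=\mu\|B\|^2Eu(k-d)^2.$$
The other limit then follows from the predictor formula and the invertibility of $A$.

Put $F=\mu\lambda K$ and $A_c=A-BF$. The characteristic polynomial of $A_c$ is $q=a+\lambda b$, and
$$y(k+1)=A_cy(k)+(\gamma(k)-\mu)A^dBu(k-d). \tag{6}$$
The noise terms are martingale differences. With $m_k=Eu(k)^2$ and $t_j=FA_c^jA^dB$, it follows that
$$m_k=\big(\lambda KA_c^ky(0)\big)^2+\kappa\sum_{j=0}^{k-1}t_{k-1-j}^2\,m_{j-d},\qquad k\ge0. \tag{7}$$
The function $F(zI-A)^{-1}A^dB$ is the strictly proper part of $z^dF(zI-A)^{-1}B=z^d(q/a-1)$, so it equals $r/a$. Also $F(zI-A_c)^{-1}=(a/q)F(zI-A)^{-1}$. Hence $\sum_jt_jz^{-j-1}=r/q$, and $\sum_jt_j^2=g_d(q)$ when $q$ is Schur.

"Necessity" Since $Ey(k)=A_c^ky(0)$ and $y(0)$ is arbitrary, $q$ is Schur. In particular $K\ne0$. The second moment matrix of $(y(k),u(k-1),\dots,u(k-d))$ obeys a linear time-invariant recursion, so its convergence to zero is exponential. Choose $Ky(0)\ne0$ and sum (7) over $k$ to obtain $\kappa g_d(q)<1$.

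"Sufficiency" If $\kappa g_d(q)<1$, then (7) bounds the partial sums of $m_k$. By (6), $\sum_kE\|y(k)\|^2<\infty$. ∎

Define
$$\Gamma_d=\inf_{\deg b<n}\ \max_{2\le i\le N}g_d(a+\lambda_ib),\qquad p_d=\frac1{1+\Gamma_d}.$$
By Theorem 1, the system is consensusable with delay $d$ exactly when $p<p_d$. Thus $p_d$ is the critical dropout rate, and $1/\Gamma_d$ is the critical value of the odds $\kappa$.

For $d=0$, consensusability is equivalent to (1) by [4, Theorem 5]. That proof uses only the Laplacian eigenvalues, so it covers weighted graphs. Therefore
$$\Gamma_0=\frac{M^2-1}{1-\eta^2M^2}\quad\text{if }\eta M<1, \tag{8}$$
and $\Gamma_0=\infty$ otherwise. The aim is to compare $\Gamma_d$ with $\Gamma_0$.

## IV. Preliminaries on the Noise Gain

The Schur–Cohn matrix $S(q)=[S_{ij}]_{i,j=0}^{n-1}$ is defined by
$$\frac{q^*(z)q^*(w)-q(z)q(w)}{1-zw}=\sum_{i,j}S_{ij}z^iw^j.$$
The next lemma is classical. It combines the Schur–Cohn criterion [12] with the Christoffel–Darboux formula for the weight $|q|^{-2}$ [13].

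**Lemma 1.** A polynomial $q$ of degree $n$ is Schur if and only if $S(q)>0$. In that case, every $r$ of degree less than $n$, with coefficient vector $\mathbf r$, satisfies $\|r/q\|_2^2=\mathbf r'S(q)^{-1}\mathbf r$.

For monic $q$ of degree two, $S(q)$ has eigenvectors $(1,\pm1)'$ with eigenvalues $(1-q(0))q(\pm1)$. Hence $q$ is Schur if $q(0)<1$ and $q(\pm1)>0$, and then
$$g_d(q)=\frac1{2(1-q(0))}\left[\frac{r(1)^2}{q(1)}+\frac{r(-1)^2}{q(-1)}\right]. \tag{9}$$

**Theorem 2.** For every $d\ge0$, every $b$ of degree less than $n$ and every $\lambda\in[\lambda_2,\lambda_N]$,
$$g_d(a+\lambda b)\le\max\{g_d(a+\lambda_2b),\,g_d(a+\lambda_Nb)\}.$$
Consequently, $p_d$ depends on the graph only through its eigenratio.

*Proof.* Put $t=1/\lambda$ and work with $ta+b$. Its remainder $r$ in (5) does not depend on $t$. By Lemma 1, for $c>0$,
$$g_d(ta+b)<c\iff S(ta+b)-c^{-1}\mathbf r\mathbf r'>0.$$
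This matrix is quadratic in $t$, with leading coefficient $S(a)=-S(a^*)$. The roots of $a^*$ lie in the closed unit disk, so $a^*$ is a limit of Schur polynomials and $S(a)\le0$. The matrix is therefore concave in $t$, and the set on which it is positive definite is an interval. The last assertion follows by rescaling $b$. ∎

The main estimate is part 3) of the following lemma, which is proved in Appendix A. Denote
$$\sigma_d=\sin\frac{\pi}{4d+2},\qquad \chi=\frac{4M}{3M^2+1}\in(0,1).$$

**Lemma 2.** Let $q$ be a monic Schur polynomial of degree $n$, and let $\delta=\varsigma q(0)$.

1) For $d\ge0$, $\;g_d(q)\ge M^2-1$.

2) For $d\ge1$ and $\delta\ge1/M$, $\;(1-\delta^2)g_d(q)\ge(M-\delta)^2$.

3) For $d\ge1$, $\;(1-\delta^2)g_d(q)\ge\sigma_d^2\chi^2(M-\delta)^2$.

## V. Mean-square Consensusability

The first result limits the benefit of delay, whatever the order of the agents.

**Theorem 3.** Let Assumptions 1 and 2 hold. Then $\Gamma_d\ge\sigma_d^2\Gamma_0$ for every $d\ge1$, that is,
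$$\frac{p_d}{1-p_d}\le\frac1{\sin^2\frac\pi{4d+2}}\cdot\frac{p_0}{1-p_0}. \tag{10}$$
In particular, system (3) is mean-square consensusable under (4) only if (2) holds.

*Proof.* Take any $b$ for which $G=\max_ig_d(a+\lambda_ib)$ is finite. Put $s=\eta M$ and $\nu=(M^2-1)/G$. By part 1) of Lemma 2, $0<\nu\le1$. Define
$$s_1=\sqrt{1-\nu},\qquad s_0=\sqrt{1-\nu\sigma_d^2},\qquad s_2=\sqrt{1-\nu\sigma_d^2\chi^2},$$
so that $s_1<s_0<s_2<1$. In view of (8), it suffices to prove $s\le s_0$.

As in [2] and [4], the modes are compared through their determinants. Let
$$\delta_i=\varsigma\big(a(0)+\lambda_ib(0)\big)\in(-1,1),\qquad \xi_i=\frac{M\delta_i-1}{M-\delta_i}.$$
Then
$$M+\xi_i=\frac{M^2-1}{M-\delta_i},\qquad 1-\xi_i^2=\frac{(M^2-1)(1-\delta_i^2)}{(M-\delta_i)^2}.$$
If $\xi_2\ge0$, part 2) of Lemma 2 applies and gives $1-\xi_2^2\ge\nu$. Hence $\xi_2\le s_1$ in all cases. Part 3) gives $\xi_N\ge-s_2$. Since $M-\delta_i$ is proportional to $\lambda_i$,
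$$\frac{M+s}{M-s}=\frac{\lambda_N}{\lambda_2}=\frac{M+\xi_2}{M+\xi_N}\le\frac{M+s_1}{M-s_2}. \tag{11}$$

It remains to show that the stronger bound at $\lambda_2$ makes up for the factor $\chi$ lost at $\lambda_N$. Since $\sigma_d^2\le1/4$,
$$\frac{s_2-s_0}{s_0-s_1}=\frac{\sigma_d^2(1-\chi^2)}{1-\sigma_d^2}\cdot\frac{s_0+s_1}{s_0+s_2}\le\frac{1-\chi^2}3.$$
Moreover,
$$\frac{1-\chi^2}3=\frac{(9M^2-1)(M^2-1)}{3(3M^2+1)^2}\le\frac{M^2-1}{3M^2+1}\le\frac{M-1}{M+1}\le\frac{M-s_0}{M+s_0}.$$
Thus $\frac{s_2-s_0}{M-s_0}\le\frac{s_0-s_1}{M+s_0}$, which rearranges to
$$\frac{M+s_1}{M-s_2}\le\frac{M+s_0}{M-s_0}.$$
Together with (11), this gives $s\le s_0$. ∎

The next result shows that second-order agents come arbitrarily close to the bound.

**Theorem 4.** Fix $d\ge1$ and $0<\theta\le\pi/4$. Put $\omega=(\pi+2\theta)/(2d+1)$, and fix $G$ with $0<G<\cot\theta\cot(\omega/2)$. On any connected graph with eigenratio $\epsilon$, consider the agents
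$$A=\begin{bmatrix}0&1\\-M&2\sqrt M\cos\omega\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad M=1+\frac{2G}{1+G}\,\epsilon. \tag{12}$$
They satisfy Assumption 1, and
$$\lim_{\epsilon\to0}\Gamma_0=G,\qquad\limsup_{\epsilon\to0}\Gamma_d\le\frac{\sin\omega}{\sin2\theta}. \tag{13}$$
Consequently, for each $d\ge1$, the constant $\sigma_d^2$ in Theorem 3 cannot be replaced by a larger one.

*Proof.* The pair is in controllable form, and the eigenvalues of $A$ are $\sqrt Me^{\pm i\omega}$. Write $m=2G/(1+G)$. Since $\eta=(1-\epsilon)/(1+\epsilon)$, formula (8) gives $\Gamma_0\to m/(2-m)=G$.

Set
$$\alpha=\frac{\sin(d+1)\omega}{\sin d\omega}=\frac{\cos(\theta+\omega/2)}{\cos(\theta-\omega/2)}\in[0,1),\qquad c=\frac{\sin\omega}{\sin d\omega}.$$
Direct calculation gives
$$z^d(z-\alpha)=-c\quad\text{at }z=e^{\pm i\omega}, \tag{14}$$
and
$$\frac{1+\alpha}{1-\alpha}=\cot\theta\cot\frac\omega2,\qquad\frac{c^2}{1-\alpha^2}=\frac{\sin\omega}{\sin2\theta}.$$
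The hypothesis on $G$ says that $m<1+\alpha$. Fix $\beta\in(0,1)$ with $m<1+\alpha\beta$, and choose $b$ so that
$$q_N:=a+\lambda_Nb=(z-\alpha)(z+\beta).$$
As $\epsilon\to0$, the roots of $a$ tend to $e^{\pm i\omega}$. By (14), the remainder $r_N$ of $z^dq_N$ tends to $-c(z+\beta)$. Hence
$$g_d(q_N)\to\Big\|\frac c{z-\alpha}\Big\|_2^2=\frac{\sin\omega}{\sin2\theta}.$$

The other extreme mode is $q_2=(1-\epsilon)a+\epsilon q_N$, and its remainder is $\epsilon r_N$. It satisfies
$$1-q_2(0)=(1+\alpha\beta-m)\epsilon+m\epsilon^2,\qquad q_2(\pm1)\to2\mp2\cos\omega>0.$$
So $q_2$ is Schur for small $\epsilon$, and (9) gives $g_d(q_2)=O(\epsilon)$. Theorem 2 now yields (13).

As $G$ increases to $\cot\theta\cot(\omega/2)$, the resulting bound on $\limsup\Gamma_d/\Gamma_0$ decreases to $\sin^2(\omega/2)/\cos^2\theta$. This tends to $\sigma_d^2$ as $\theta\to0$. ∎

**Corollary 1.** The following statements hold.

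1) For each $d\ge1$, every connected graph of sufficiently small eigenratio admits agents of the form (12) with
$$0<p_0<\frac{3\pi}{8d+4},\qquad p_d>1-\frac{3\pi}{4d+2}.$$

2) For each $p\in(0,1)$ and $J\ge1$, there are an integer $d\ge1$, a graph and agents (12) with the following property. For $j=0,\dots,J$, the system is not consensusable with delay $j(4d+2)$, but is consensusable with delay $d+j(4d+2)$.

*Proof.* Take $\theta=\pi/4$, so that $\omega=3\pi/(4d+2)$. Since $1+\cot(\omega/2)>1/\sin(\omega/2)>2/\omega$, one can choose $G$ with $1/(1+G)<\omega/2$. Statement 1) follows from (13), because $1-p_d\le\Gamma_d$ and $\sin\omega<\omega$.

For 2), take $d$ so large that $\omega/2<p<1-\omega$. Here $z^{4d+2}\equiv-M^{2d+1}$ modulo $a$. Hence $\Gamma_{l+4d+2}=M^{4d+2}\Gamma_l$ for all $l\ge0$. Since $M\to1$ as $\epsilon\to0$, the claim holds for small $\epsilon$. ∎

**Remark 1.** By (6), delay leaves the nominal poles unchanged and turns the noise direction from $B$ to $A^dB$. When the eigenratio is small, stabilizing the mode $\lambda_2$ takes a gain that pushes the poles of the mode $\lambda_N$ toward the unit circle. In Theorem 4, the turned noise asymptotically misses the pole at $-\beta$. This is a property of the protocol class (4), since a delay-free controller with memory could imitate the delay by buffering its inputs.

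**Remark 2.** Equation (14) describes the stability boundary of $x(k+1)=\alpha x(k)-cx(k-d)$ studied by Kuruklis [14]. At $\alpha=1$ it gives the Levin–May constant $c=2\sigma_d$ [15]. The number $\sigma_d$ is also the smallest amplitude that $d$ Grover iterations can raise to one. The optimality of that algorithm [16] suggested the constant in Theorem 3, although the proof here is different.

**Remark 3.** A common Lyapunov matrix cannot certify any improvement over (1). Put $F=\mu K$ and $v=A^dB$. Suppose, as in the Riccati design of [6], that one $P>0$ satisfies
$$P>(A-\lambda BF)'P(A-\lambda BF)+\kappa\lambda^2(v'Pv)F'F$$
for $\lambda=\lambda_2$ and $\lambda=\lambda_N$. Average the two inequalities with weights proportional to $1/\lambda$. With $\bar\lambda=2\lambda_2\lambda_N/(\lambda_2+\lambda_N)$, this gives
$$P>(A-\bar\lambda BF)'P(A-\bar\lambda BF)+c\,\bar\lambda^2F'F,\qquad c=\frac{\eta^2B'PB+\kappa v'Pv}{1-\eta^2}.$$
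Iteration yields $B'PB>c\,g_0(a+\bar\lambda b)$ and $v'Pv>c\,g_d(a+\bar\lambda b)$. By part 1) of Lemma 2, $1-\eta^2>(\eta^2+\kappa)(M^2-1)$, which is (1).

**Example 1.** Take the star with $20$ vertices and unit weights, so that $\lambda_2=1$ and $\lambda_N=20$. Let
$$A=\begin{bmatrix}0&1\\-1.1&0.93\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
By (8), $\Gamma_0=92.61/4.19$, so $p_0<0.044$. For $d=1$, choose $\mu K=[-0.101\ \ 0.05]$. The two closed-loop polynomials are
$$z^2-0.88z+0.999\qquad\text{and}\qquad z^2+0.07z-0.92,$$
with remainders $-\lambda(0.0545z+0.055)$ for $\lambda=1,20$. By (9), their noise gains are below $5.36$ and $8.33$. Hence $p_1>0.107$. At a dropout rate of $10\%$, this network is consensusable with one step of delay and is not consensusable without delay.

For a given agent of any order, the effect of delay can be computed exactly near the deterministic limit $\eta M=1$. Suppose that all eigenvalues of $A$ lie strictly outside the unit circle. Then $a^*/a$ is a Blaschke product of degree $n$. The polynomials
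$$Q_\pm=\varsigma a^*\pm a$$
therefore have disjoint sets $Z_\pm$ of $n$ simple roots, all on the unit circle. Let $r_\pm$ be the remainder of $z^dQ_\pm$ modulo $a$, and put
$$c_\zeta=\frac{r_\pm(\zeta)}{\dot Q_\pm(\zeta)}\quad(\zeta\in Z_\pm),\qquad \ell_\pm=\sum_{\zeta\in Z_\pm}|c_\zeta|,$$
where a dot denotes $d/dz$. Both sums are positive, because $z^dQ_\pm$ is coprime to $a$.

**Theorem 5.** Let Assumptions 1 and 2 hold, with all eigenvalues of $A$ strictly outside the unit circle. For every $d\ge0$,
$$\lim_{\eta\uparrow1/M}(1-\eta^2M^2)\,\Gamma_d=C_d:=\frac{(M+1)\ell_+^2+(M-1)\ell_-^2}{2M}.$$
Hence $p_d\sim(1-\eta^2M^2)/C_d$ and $p_d/p_0\to(M^2-1)/C_d$.

*Proof.* See Appendix B. ∎

**Remark 4.** The benefit of delay is not confined to weakly unstable agents. For $a=z^2-z+M$ and $d=1$, one finds
$$r_\pm=-M(M-1)(z+1),\qquad \ell_-=M,\qquad \ell_+^2=\frac{2M(M-1)^2}{M+1}.$$
Thus $p_1/p_0\to(2M+2)/(3M-2)$, which exceeds one for all $1<M<4$.

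## VI. Conclusions

A compensated input delay can improve mean-square consensusability under the predictor-like protocol. For single-input agents satisfying Assumption 1, with identical dropouts on connected undirected graphs, the supremum of the factor by which it can multiply the critical odds is exactly $1/\sin^2\frac{\pi}{4d+2}$. The admissible delays need not form an interval, so they cannot in general be described by a delay margin. A closed form for $p_d$ away from the deterministic limit, and the corresponding bound for multi-input agents, are not obtained here.

## Appendix

### A. Proof of Lemma 2

Write $g=g_d(q)$. The quotient $f$ in (5) is monic of degree $d$.

**1)** On the unit circle, the expansion of $r/q$ contains only negative powers of $z$. Hence
$$1+g=\|z^d-r/q\|_2^2=\|fa/q\|_2^2.$$
By Jensen's formula, the geometric means of $|a|$ and $|q|$ on the circle are $M$ and $1$, and that of $|f|$ is at least $1$. The $L^2$ norm dominates the geometric mean, so $1+g\ge M^2$.

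**2)** Take an observable realization $r/q=C(zI-D)^{-1}v$ with $\det(zI-D)=q$. Choose coordinates in which the observability Gramian is the identity, so that $D'D+C'C=I$. Then
$$\|v\|^2=g,\qquad 1-\|C\|^2=\det(D'D)=\delta^2.$$
For $t\ge1$, define a matrix $T$ acting on $R^n\times R^d$ by
$$T(x,u_1,\dots,u_d)=\big(Dx+t^{-1/2}u_dv,\ t^{1/2}Cx,\ u_1,\dots,u_{d-1}\big).$$
Its characteristic polynomial is $z^dq-r=fa$. So $n$ of its eigenvalues have a product of modulus $M$.

Let $w$ be the last column of $T$, so that $\|w\|^2=g/t$. Let $T_0$ be $T$ with that column set to zero. Then
$$T_0'T_0=\mathrm{diag}\big(I+(t-1)C'C,\ I_{d-1},\ 0\big).$$
One eigenvalue of this matrix equals $\delta^2+t(1-\delta^2)\ge1$, and the others are at most $1$. The same holds for $T_0T_0'$. Hence there is a vector $y$ with $1+\|y\|^2=\delta^2+t(1-\delta^2)$ such that
$$TT'=T_0T_0'+ww'\le I+yy'+ww'.$$
By Weyl's inequality [17], the product of the moduli of any $n$ eigenvalues is at most the product of the $n$ largest singular values. All eigenvalues of $I+yy'+ww'$ are at least $1$, so
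$$M^2\le\det(I+yy'+ww')\le\big(\delta^2+t(1-\delta^2)\big)(1+g/t).$$
Take $t=\delta(M-\delta)/(1-\delta^2)$, which is at least $1$ because $\delta M\ge1$. The first factor becomes $\delta M$. Therefore $g\ge t(M-\delta)/\delta=(M-\delta)^2/(1-\delta^2)$.

**3)** *Step 1: a coefficient bound.* Let $h=r/q^*=\sum_{k\ge0}h_kz^k$, so that $\|h\|_2^2=g$. Put $H=\sqrt{(1-\delta^2)g}$. Since $S_{00}=1-\delta^2$, Lemma 1 and the Cauchy–Schwarz inequality give $|h_0|=|r(0)|\le H$.

The function $(h-h_0)/z$ is again a polynomial of degree less than $n$ divided by $q^*$, and its norm is at most $\|h\|_2$. By induction,
$$|h_k|\le H\qquad\text{for all }k\ge0. \tag{15}$$

*Step 2: an identity.* Let $f^*(z)=z^df(1/z)$ and $\phi=a^*/a$. The function $\phi$ is the product of $(1-\bar\zeta z)/(z-\zeta)$ over the roots $\zeta$ of $a$. Since $|\zeta|\ge1$, it is analytic and bounded by $1$ in the open unit disk. Also $\phi(0)=1/a(0)$.

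Reversing (5) gives $q^*\equiv f^*a^*$ modulo $z^{d+1}$. Hence, as power series,
$$\phi f^*\Big(\frac{z^dq}{q^*}-h\Big)=f\,\frac{f^*a^*}{q^*}\equiv f\pmod{z^{d+1}}.$$
Let $x_j$ and $y_j$, $0\le j\le d$, be the Taylor coefficients of $f^*$ and $\phi f^*$, and put $X=\sum_jx_j^2$. Then
$$x_0=1,\qquad|y_0|=1/M,\qquad\sum_jy_j^2\le\|\phi f^*\|_2^2\le X.$$
Multiply the congruence by $f^*$ and compare coefficients of $z^d$. The coefficient in $ff^*$ is $X$, so
$$X-\frac\delta M=-\sum_{i+j\le d}h_{d-i-j}\,x_iy_j. \tag{16}$$

*Step 3: a bilinear estimate.* This is a discrete Wirtinger-type inequality in the spirit of [18]. Put $\vartheta=\pi/(2d+1)$, $\rho_0=1$ and $\rho_j=2\cos j\vartheta>0$ for $1\le j\le d$. Then
$$\sum_{j=0}^{d-i}\rho_j=\frac{\sin(d-i+\frac12)\vartheta}{\sin(\vartheta/2)}=\frac{\cos i\vartheta}{\sigma_d}.$$
This equals $\rho_i/(2\sigma_d)$ for $i\ge1$, and $2\rho_0/(2\sigma_d)$ for $i=0$. By the Cauchy–Schwarz inequality,
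$$\begin{aligned}\sum_{i+j\le d}|x_iy_j|&\le\Big(\sum_{i+j\le d}x_i^2\frac{\rho_j}{\rho_i}\Big)^{1/2}\Big(\sum_{i+j\le d}y_j^2\frac{\rho_i}{\rho_j}\Big)^{1/2}\\&\le\frac{\sqrt{(X+1)(X+M^{-2})}}{2\sigma_d}\le\frac{X+\frac12(1+M^{-2})}{2\sigma_d}.\end{aligned}$$
Combining this with (15) and (16) gives
$$H\ge2\sigma_d\,\frac{X-\delta/M}{X+\frac12(1+M^{-2})}.$$
The right side increases with $X$, because $-\delta/M<1/M\le\frac12(1+M^{-2})$. Since $X\ge1$, it is at least its value at $X=1$, which is $\sigma_d\chi(M-\delta)$. ∎

### B. Proof of Theorem 5

Put $s=\eta M$. Two monic polynomials $q_2,q_N$ of degree $n$ have the form $a+\lambda_2b$ and $a+\lambda_Nb$ exactly when
$$(M+s)q_2-(M-s)q_N=2sa. \tag{17}$$
By Theorem 2, $\Gamma_d$ is the infimum of $G=\max\{g_d(q_2),g_d(q_N)\}$ over such pairs.

Suppose that Schur polynomials $q$ of degree $n$ tend to a nonzero multiple of $Q_\pm$. Their roots $\alpha_\zeta$ tend to the points $\zeta\in Z_\pm$, and the residues $\tilde c_\zeta$ of $r/q$ tend to $c_\zeta$. The limiting roots are distinct, so the cross terms in the partial fraction expansion stay bounded. Thus
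$$g_d(q)=\sum_{\zeta\in Z_\pm}\frac{|\tilde c_\zeta|^2}{1-|\alpha_\zeta|^2}+O(1). \tag{18}$$

*Lower bound.* Take any sequence $s\uparrow1$ and pairs satisfying (17) with $G<\infty$. With $\delta_i=\varsigma q_i(0)$, the constant terms in (17) give
$$(M+s)(1-\delta_2)+(M-s)(1+\delta_N)=2M(1-s). \tag{19}$$
Hence $\delta_2\to1$ and $\delta_N\to-1$.

Monic Schur polynomials form a bounded set. In any limit point $(\bar q_2,\bar q_N)$, all roots lie on the unit circle, so $\bar q_2^*=\varsigma\bar q_2$ and $\bar q_N^*=-\varsigma\bar q_N$. The limit of (17) and its reversal read
$$(M+1)\bar q_2-(M-1)\bar q_N=2a,\qquad(M+1)\bar q_2+(M-1)\bar q_N=2\varsigma a^*.$$
Therefore $q_2\to Q_+/(M+1)$ and $q_N\to Q_-/(M-1)$.

For each of the two modes,
$$1-\delta_i^2=1-\prod_\zeta|\alpha_\zeta|^2=(1+o(1))\sum_\zeta(1-|\alpha_\zeta|^2).$$
By (18) and the Cauchy–Schwarz inequality,
$$2(1-\delta_2)G\ge\ell_+^2-o(1),\qquad2(1+\delta_N)G\ge\ell_-^2-o(1).$$
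Substitution into (19) gives $\liminf(1-s^2)G\ge C_d$.

*Upper bound.* For a polynomial $\psi$ of degree at most $n$, let $\psi_n$ be its coefficient of $z^n$, and set
$$e_\zeta(\psi)=\mathrm{Re}\,\frac{\psi(\zeta)}{\zeta\dot Q_\pm(\zeta)},\qquad\zeta\in Z_\pm.$$
The residue theorem for $\psi/(zQ_\pm)$ gives $(M\pm1)\sum_{Z_\pm}e_\zeta=\psi_n\mp\varsigma\psi(0)$. Hence
$$(M+1)\sum_{Z_+}e_\zeta+(M-1)\sum_{Z_-}e_\zeta=2\psi_n. \tag{20}$$

Every real family $(e_\zeta)$ with $e_{\bar\zeta}=e_\zeta$ arises from some $\psi$. To see this, note that the $2n$ points of $Z_+\cup Z_-$ include $\pm1$. Such families therefore form a space of dimension $n+1$, and it suffices to prove that $\psi\mapsto(e_\zeta)$ is injective.

On the unit circle, the Blaschke product $\phi=a^*/a$ satisfies $\zeta\dot\phi/\phi=|\dot\phi|>0$. Hence
$$\zeta\dot Q_\pm(\zeta)=\varsigma a^*(\zeta)|\dot\phi(\zeta)|,\qquad\zeta\in Z_\pm.$$
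(The numbers $1/|\dot\phi(\zeta)|$ are Clark's weights [19].) If all $e_\zeta$ vanish, then $\psi a+\psi^*a^*$ vanishes on $Z_+\cup Z_-$. It is thus a constant multiple of $Q_+Q_-=(a^*)^2-a^2$. Reversal at degree $2n$ fixes the first polynomial and changes the sign of the second, so the constant is zero. Since $a$ and $a^*$ are coprime, $\psi=ca^*$ for a constant $c$. Then $2caa^*=0$, and so $\psi=0$.

Now fix $\varepsilon>0$ and put
$$\beta_\zeta=|c_\zeta|+\varepsilon,\qquad L_\pm=\sum_{Z_\pm}\beta_\zeta,\qquad\tilde C=\frac{(M+1)L_+^2+(M-1)L_-^2}{2M}.$$
Choose $\psi$ with $e_\zeta(\psi)=\beta_\zeta L_\pm/\tilde C>0$ on $Z_\pm$. By (20), $\psi_n=M$. Therefore
$$q_2=\frac{sQ_++(1-s)\psi}{M+s},\qquad q_N=\frac{sQ_-+(1-s)\psi}{M-s}$$
are monic and satisfy (17). Perturbation of the simple roots gives
$$1-|\alpha_\zeta|^2=2(1-s)e_\zeta+O\big((1-s)^2\big).$$
Both polynomials are thus Schur for $s$ close to $1$. By (18), for each of them,
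$$(1-s^2)g_d\to\sum_{Z_\pm}\frac{|c_\zeta|^2}{e_\zeta}\le\tilde C.$$
Letting $\varepsilon\to0$ gives $\limsup(1-s^2)\Gamma_d\le C_d$. The statements on $p_d$ follow from $p_d=1/(1+\Gamma_d)$ and (8). ∎
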